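# Private screening of nonlinear correlations across two parties: the trade-off between records and messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold $p$ features each on the same $n$ people. They want to list every cross-party pair of features with distance covariance at least $\tau$, and no independent pair. We prove that with $r$ messages, $s\le p$ active features per party and $\varepsilon^2/2$-concentrated differential privacy, the optimal number of records is

$$
\Theta\left(\frac{p\,\big(\log 2s+\log^{(r)}p\big)}{\varepsilon^2\tau^2}\right),
$$

where $\log^{(r)}$ is the $r$-fold iterated logarithm. The features may be bounded vectors of any dimension, with dependence of any form. If one party holds $q\ge p$ features, a term $\log(q/p)$ is added inside the parentheses, and it is necessary up to an additive $2\log(1/\tau)$. The same rates hold for the number of bits communicated without privacy.

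## 1 Introduction

Dependence measures are often computed in bulk, in order to find the few related variables among many. Vepakomma, Pushpita and Raskar (2021) proposed a private estimator of one distance correlation between data held by two parties. They named private feature screening as its first application and left that problem to future work.

**Problem statement:** Alice holds $p$ features and Bob holds $q\ge p$ features of the same people. How many records, and how many private messages, do they need to find all strongly dependent pairs across their tables?

### 1.1 Motivation

A trusted curator can find a single dependent pair from $O((\tau^{-2}+(\varepsilon\tau)^{-1})\log 2q)$ records with the exponential mechanism. Without a curator, the obvious approach is to privatize Alice's features one at a time, which costs a factor $p\log q$. We ask how much of that factor interaction can remove.

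#### 1.1.1 Earlier work

1. **Feature screening with distance correlation.** Sure screening is due to Fan and Lv (2008). Li, Zhong and Zhu (2012) made it model-free using distance correlation, with exponentially many features allowed. Private selection has been studied with a curator (Thakurta and Smith, 2013) and in the local model (Ullman, 2018). In both models, someone sees each whole record.

2. **Private correlation across parties.** We use the two-party model of McGregor et al. (2010). Vepakomma et al. (2022) test one pair of variables with one message. Minimax rates are known for scalar correlation (Chakraborty, Auddy and Cai, 2025) and noninteractive covariance estimation (Zare Moayedi et al., 2026). Auddy, Cai and Chakraborty (2026) study interaction in linear regression. We know of no earlier optimal rate for screening in this model.

3. **Weak correlation under communication constraints.** Detecting one correlation $\tau$ takes $\Theta(\tau^{-2})$ bits (Chakrabarti and Regev, 2012; Hadar et al., 2019). Finding one correlated pair among many is Valiant's (1988) light bulb problem. Dagan and Shamir (2018) treat it when the parties hold different records rather than different features.

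4. **Exact matching with few messages.** Disjointness of two sets of size $p$ takes $O(p)$ bits (Håstad and Wigderson, 2007), and $\Theta(p\log^{(r)}p)$ bits with $r$ messages (Sağlam and Tardos, 2013). Brody et al. (2014, 2016) give related trade-offs for intersection and equality. We borrow alternating elimination from this literature. Its hashing methods rely on the matching items being identical, whereas our columns are only weakly dependent.

### 1.2 Contributions

1. We give a model-free private screening protocol for every number of messages (Theorem 1). It pools many features into one private bit, whatever the dependence among the pooled features.
2. We prove a lower bound for all interactive protocols, including those that process a party's records jointly (Theorem 2). For $q=p$ it matches Theorem 1 in every parameter. In particular, for fixed $s$ and $r$, one more message improves the rate by a factor that is unbounded in $p$.

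## 2 Preliminaries

Logarithms are natural. Put $\log^{(0)}x=x$ and $\log^{(r)}x=\max\{1,\log\log^{(r-1)}x\}$. The constants $c,C$, and those hidden in $\lesssim$, are absolute. We assume $0<\varepsilon\le1$, $0<\tau\le1/4$ and $n\varepsilon^2\ge1$.

### 2.1 Non-private distance covariance

The records are independent copies of $(X,Y)=(X_1,\dots,X_p,Y_1,\dots,Y_q)$. Each feature lies in a Euclidean unit ball of arbitrary dimension.

**Population distance covariance.** Let $\Omega(X_j,Y_k)$ be the squared distance covariance of Székely, Rizzo and Bakirov (2007). It vanishes exactly under independence.

By Schoenberg's theorem there is a map $\phi$ into a Hilbert space with $|\phi(x)-\phi(x')|^2=|x-x'|/2$. Group the records into disjoint *cells* of two, $(X,Y)$ and $(X',Y')$, and set

$$
\xi_j=\phi(X_j)-\phi(X_j'),\qquad \eta_k=\phi(Y_k)-\phi(Y_k').
$$

These vectors have mean zero and norm at most one. Expanding their inner products into distances gives

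$$
\|\mathbb E\,\xi_j\otimes\eta_k\|_{\rm HS}^2=\Omega(X_j,Y_k)/4. \tag{1}
$$

We also use Lévy's Brownian field $W$, the continuous centred Gaussian process with $W(0)=0$ and $\mathbb E(W(x)-W(x'))^2=|x-x'|/2$ (see Székely and Rizzo, 2009). Its increments have the same inner products as those of $\phi$.

### 2.2 Private screening

**Protocols.** The parties exchange $r$ messages of any length, using public and private randomness. Either party may start. The transcript $\Pi$ includes the public randomness. One party computes the answer from $\Pi$ and its own table, as in Vepakomma et al. (2021).

A protocol is *$\varepsilon$-private* if changing one row of either table changes the law of $\Pi$ by at most $\alpha\varepsilon^2/2$ in Rényi divergence, for every order $\alpha>1$. This is $\varepsilon^2/2$-zero-concentrated privacy (Bun and Steinke, 2016). It is implied by pure $\varepsilon$-privacy, and squared parameters add under composition.

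**The task.** A pair $(j,k)$ is *strong* if $\Omega(X_j,Y_k)\ge\tau^2$. A feature is *active* if it is not independent of the other party's whole vector. A protocol *screens* if, for every law with at most $s$ active features per party, with probability at least $3/4$ it reports every strong pair and no independent pair. Taking $s=q$ imposes no sparsity. Write $\bar s=\min\{s,p\}$.

**Note:** If all $\Omega(X_j,X_j)$ and $\Omega(Y_k,Y_k)$ are at least $v^2$, then $\tau=\rho v$ catches every pair with distance correlation at least $\rho$. Our hard instances have $v=1$, so the results apply to distance correlation as well.

## 3 Method

### 3.1 Approach

Each party keeps a list of candidate features. The sender pools its whole list into one private bit per cell. The listener scores its own candidates against these bits and discards most of them. The parties then change roles. Pooling a shorter list dilutes the signal less, so the next elimination can be exponentially more severe.

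A normalized random sum of $w$ features would carry a signal of order $\tau/\sqrt w$. However, the sum must be clipped for privacy, and making the clipping bias negligible costs the logarithm we want to save. We use instead the classical complex Riesz product, which is bounded automatically.

#### 3.1.1 Proposed pooled test

We describe the test with Alice as sender. Let $J$ be her list, with $|J|\le w$. For independent Brownian fields $W=(W_j)_{j\in J}$, she computes on a cell

$$
u_j=|\xi_j|\operatorname{sign}\big(W_j(X_j)-W_j(X_j')\big),\qquad
f_W=\frac12\operatorname{Im}\prod_{j\in J}\Big(1+\frac{\mathrm i\,u_j}{\sqrt w}\Big). \tag{2}
$$

The product has modulus at most $\sqrt e$, so $|f_W|\le1$. She sends a random sign $z$ with mean $\varepsilon f_W/4$.

The signal may be weak for many draws of $W$, or strong for a few. We cover both cases by Levin's work-investment strategy (see Goldreich, 2014). For each integer $l\ge0$ with $t_l:=2^l\tau/16<2$, put

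$$
\pi_l=\frac{2^{-7l/4}}6,\qquad
\beta_l=\frac{\varepsilon t_l}{8\sqrt w},\qquad
b_l=\left\lceil\frac{C_1(l+1)}{\beta_l^2}\right\rceil,
$$

where $C_1$ is a large constant.

The *pooled test of width $w$ and strength $H\ge1$* uses $\lceil H/\pi_l\rceil$ blocks at level $l$. Each block has $b_l$ fresh cells and its own draw of $W$. Bob gives his feature $k$ the score

$$
T_k=\sum_l\ \sum_{\text{level-}l\text{ blocks }B}
\chi\left(\frac1{\beta_lb_l}\Big|\sum_{e\in B}z^{(e)}\eta_k^{(e)}\Big|\right), \tag{3}
$$

where $\chi$ is $0$ below $1/4$, is $1$ above $3/4$, and is linear in between.

> **Screening protocol.** Fix list sizes $w_{-1}=q$ and $w_0=p\ge w_1\ge\dots\ge w_{r-1}$, and strengths $H_1,\dots,H_r$. Each list initially contains all of its owner's features.
>
> 1. **Elimination.** For $t=1,\dots,r-1$, with Alice sending when $t$ is odd:
>    - (a) The sender runs a pooled test of width $w_{t-1}$ and strength $H_t$ on its list.
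>    - (b) The listener assigns its listed features independently and uniformly to $w_t$ buckets.
>    - (c) In each nonempty bucket it keeps one feature, drawn with probability proportional to $e^{T_k/2}$.
> 2. **Verification.** In message $r$, the sender names its list. For each listed feature it runs a separate test of width $1$ and strength $H_r$.
> 3. **Output.** The listener reports the pairs of listed features whose score is at least $H_r/2$.

### 3.2 Accounting for privacy

Regard all fields, buckets and lists as public. A changed record belongs to one cell of one test, and every other step depends on it only through public quantities.

If its owner is the sender, only one sign is affected. The probabilities of that sign change by a factor of at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$.

If its owner is the listener, each score changes by at most $4/(\beta_lb_l)\le4\beta_l\le\varepsilon/\sqrt{w_{t-1}}$. Each draw in step 1(c) is therefore an $(\varepsilon/\sqrt{w_{t-1}})$-private exponential mechanism (McSherry and Talwar, 2007). There are at most $w_t\le w_{t-1}$ draws.

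In both cases the protocol is $\varepsilon$-private.

### 3.3 Utility results

**Theorem 1 (Screening theorem).** *For every $r\ge1$, an $\varepsilon$-private protocol with at most $r$ messages screens whenever*

$$
n\ge\frac{Cp}{\varepsilon^2\tau^2}\left(\log2\bar s+\log^{(r)}p+\log\frac qp\right).
$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Optimality theorem).** *Every $\varepsilon$-private protocol that screens with $r$ messages has*

$$
n\ge\frac{cp}{\varepsilon^2\tau^2}\left(\log2\bar s+\log^{(r)}p+\log\Big(1+\frac{\tau^2q}p\Big)\right).
$$

*This holds even for uniform $\pm1$ features. It also holds for non-private protocols that communicate at most $N\ge1$ bits, with $N$ in place of $n\varepsilon^2$.*

*Proof.* See Appendix B. ∎

The bounds agree up to constants if $q=O(p)$, if $q\ge p/\tau^3$, or if $\tau$ is fixed. In the remaining range, the two sums in parentheses differ by at most $2\log(1/\tau)$. We have not closed that gap.

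| Setting | Optimal order of $n\varepsilon^2\tau^2$ |
|---|---|
| $q=p$, $s=1$, one message | $p\log p$ |
| $q=p$, $s=1$, two messages | $p\log\log p$ |
| $q=p$, $s=1$, at least $\log^*p$ messages | $p$ |
| $q=p=s$, any number of messages | $p\log p$ |
| One response against $q\ge\tau^{-3}$ features | $\log q$ |

Screening exponentially many features therefore remains possible when the other party has few features. It is impossible when both tables are that wide.

## 4 Computational complexity

The protocol runs in polynomial time and needs only pairwise distances. These determine both the covariances of the Gaussian increments in (2) and the norms in (3).

One bit is sent per cell, and only the last sender's list has to be transmitted. Setting $\varepsilon=1$ and $q=p$ in the two theorems shows that the $r$-message communication complexity of screening is

$$
\Theta\big(p\,\tau^{-2}(\log2\bar s+\log^{(r)}p)\big).
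$$

For $s=1$ this is also the complexity of the two-party light bulb problem, in which the parties must find the planted pair or report that there is none.

## 5 Conclusion

Private screening across two parties has an unavoidable cost that is linear in the smaller number of features. For tables of equal width, each further message replaces the overhead $\log^{(r)}p$ by its logarithm, until the floor $\log2\bar s$ is reached.

## 6 Future work

We expect that the factor $\tau^2$ inside the last logarithm of Theorem 2 can be removed. Theorem 2 and the one-message protocol both hold under pure privacy. Step 1(c) uses concentrated composition, and we do not know whether the interactive rates are attainable under pure privacy.

## Appendix A: Proof of the screening theorem

Call a listener's feature $k$ *null* for $J$ if $Y_k$ is independent of $(X_j)_{j\in J}$. Call it *matched* if $(j,k)$ is strong for some $j\in J$. Let $\mu(W)=\mathbb E[f_W\eta_k\mid W]$. For a null feature, $\mu(W)=0$.

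**Lemma 1.** *If $k$ is matched, then $\mathbb P\{|\mu(W)|\ge t_l/(2\sqrt w)\}\ge\pi_l$ for some level $l$.*

*Proof.* Let $(j,k)$ be strong. By (1), $\sigma:=\|\mathbb E\,\xi_j\otimes\eta_k\|_{\rm HS}\ge\tau/2$. Let $W'$ be $W$ with $W_j$ negated, and let $R$ be the real part of the product in (2) with factor $j$ omitted. Then

$$
G:=\sqrt w\,\big(\mu(W)-\mu(W')\big)=\mathbb E[u_jR\,\eta_k\mid W],
\qquad |G|\le\sqrt e<2.
$$

We test $G$ against the centred Gaussian vector

$$
\Gamma=\mathbb E\big[(W_j(X_j)-W_j(X_j'))\,\eta_k\mid W\big],
$$

which satisfies $\mathbb E|\Gamma|^2=\sigma^2$ and $\mathbb E|\Gamma|^4\le3\sigma^4$.

For a fixed cell, the variables $(u_m)_{m\in J}$ are independent and symmetric. Hence $R$ has mean one and is independent of $W_j$. If tildes denote a second cell, then

$$
\mathbb E_{W_j}\big[u_j\,(W_j(\tilde X_j)-W_j(\tilde X_j'))\big]
=\sqrt{2/\pi}\,\langle\xi_j,\tilde\xi_j\rangle .
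$$

Multiplying by $\langle\eta_k,\tilde\eta_k\rangle$ and averaging over two independent cells gives $\mathbb E\langle G,\Gamma\rangle=\sqrt{2/\pi}\,\sigma^2$. By Hölder's inequality,

$$
(\mathbb E|G|^{3/2})^{2/3}\ge\sqrt{2/\pi}\;3^{-1/4}\sigma\ge\tau/4=4t_0.
$$

Splitting the range of $|G|$ at the points $t_l$ yields

$$
8\le1+2^{3/2}\sum_l2^{3l/2}\,\mathbb P\{|G|\ge t_l\}.
$$

If every probability here were below $2\pi_l$, the right side would be less than $1+2^{3/2}/(3(1-2^{-1/4}))<8$. So $\mathbb P\{|G|\ge t_l\}\ge2\pi_l$ for some $l$. On this event, one of $|\mu(W)|$ and $|\mu(W')|$ is at least $t_l/(2\sqrt w)$. The two have the same law, which proves the lemma. ∎

**Lemma 2.** *A pooled test uses $O(wH/(\varepsilon^2\tau^2))$ cells. A null feature has $T_k\le H/4$, and a matched feature has $T_k\ge H/2$, each except with probability $e^{-H/10}$.*

*Proof.* The number of cells is at most a constant times

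$$
\frac{wH}{\varepsilon^2\tau^2}\sum_{l\ge0}(l+1)\,2^{7l/4}\,4^{-l},
$$

and the series converges.

Given $W$, the vectors $z\eta_k$ in a block are independent, have norm at most one, and have mean $\varepsilon\mu(W)/4$. By bounded differences, their average is within $b_l^{-1/2}+x$ of its mean except with probability $e^{-b_lx^2/2}$. For large $C_1$, it is therefore within $\beta_l/4$ except with probability $2^{-l}\pi_l/100$.

For a null feature this gives $\mathbb ET_k\le\sum_l(2H/\pi_l)\,2^{-l}\pi_l/100\le H/25$. For a matched feature, the level supplied by Lemma 1 gives $\mathbb ET_k\ge0.99H$. The terms of (3) are independent and lie in $[0,1]$, so Chernoff's bounds finish the proof. ∎

**Proof of Theorem 1.** Privacy was shown in Section 3.2. We count cells in units of $(\varepsilon\tau)^{-2}$.

Verification alone, with $H_1=C\log 2q$, screens by Lemma 2 and a union bound. It costs $O(p\log2q)$. This is sufficient if $r=1$, if $s\ge p^{1/4}$, or if $p$ is bounded by a constant.

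Otherwise, write $\lambda_i=\log^{(i)}p$. Decrease $r$, if necessary, to the largest value with $\lambda_{r-1}\ge4$. This leaves $r\ge2$ and changes $\lambda_r$ by at most a factor of four. For $1\le t<r$ choose

$$
w_t=\lceil p/\lambda_{r-t}^2\rceil,\qquad
H_t=C\left(t+\log\frac{2s\,w_{t-2}}{w_t}\right),
$$

and let $H_r=C\log p$.

*Correctness.* Condition on the history before message $t<r$, and suppose both ends of every strong pair are still listed. Consider an end $k$ held by the listener. It is matched, while all inactive features are null.

The bucket of $k$ contains another active feature with probability at most $s/w_t$. In expectation it contains at most $w_{t-2}/w_t$ other features. If $T_k\ge H_t/2$, a competitor with score at most $H_t/4$ is drawn with probability at most $e^{-H_t/8}$. There are at most $s$ such ends $k$, so by Lemma 2 some end is lost with probability at most

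$$
\frac{s^2}{w_t}+s\left(1+\frac{2w_{t-2}}{w_t}\right)e^{-H_t/10}.
$$

We have $s^2\le\sqrt p$, $w_t\ge p/(\log p)^2$ and $r\le\log p$. For large $p$ and $C$, these probabilities therefore sum to at most $1/8$. Verification examines at most $p^2$ pairs and also fails with probability at most $1/8$.

*Cost.* The first message costs $O(p(\log(2sq/p)+\lambda_r))$. For $2\le t<r$ we have $\lambda_{r-t+1}\ge2^t$, and message $t$ costs

$$
O(w_{t-1}H_t)=O\left(\frac p{\lambda_{r-t+1}^2}\big(t+\log2s+\lambda_{r-t+1}\big)\right).
$$

These costs sum to $O(p\log2s)$. Verification costs $O(w_{r-1}\log p)=O(p)$. ∎

## Appendix B: Proof of the optimality theorem

Write $D$ for relative entropy and $\gamma$ for standard Gaussian measure. We use the standard fact that independent inputs remain independent given the transcript.

**Information budget.** Suppose the tables $\mathbf X,\mathbf Y$ are independent and have independent rows. Then

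$$
I(\mathbf X,\mathbf Y;\Pi)\le N, \tag{4}
$$

where $N$ is either $n\varepsilon^2$ or the number of bits. The second case is immediate. In the first case, convexity of $D$ shows that each of the $2n$ rows has information at most $\varepsilon^2/2$ with $\Pi$ given all other rows. Independence and the chain rule then give (4), as in McGregor et al. (2010) and Bun and Steinke (2016).

Appending one bit raises the budget to at most $2N$. The informations between $\Pi$ and disjoint, mutually independent groups of columns sum to at most the budget.

**Hard instances.** All features are signs of standard Gaussians, and we regard the Gaussian columns as the inputs. A *planted* pair has correlation $\theta=\sin(\pi\tau/2)$, and all else is independent. The signs of a planted pair have correlation $\tau$. Since $|x-x'|=1-xx'$ on $\{\pm1\}$, they have $\Omega=\tau^2$. Note that $\tau\le\theta\le2\tau\le1/2$.

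### B.1 Two inequalities for one pair of columns

Consider a protocol on standard Gaussian vectors $U,V\in\mathbb R^n$. Let $Q_\theta$ be the law of its transcript when the coordinate pairs are independent with correlation $\theta$. Let $I_0=I(U,V;\Pi)$, computed *when $U$ and $V$ are independent*. The likelihood ratio of the inputs is

$$
K(u,v)=(1-\theta^2)^{-n/2}
\exp\frac{2\theta\langle u,v\rangle-\theta^2(|u|^2+|v|^2)}{2(1-\theta^2)}.
$$

Hadar et al. (2019, Theorems 4 and 5 of the arXiv version) prove that every protocol with public randomness and at most $m$ bits satisfies

$$
D(Q_\theta\|Q_0)\le\theta^2m. \tag{5}
$$

A screening protocol may spend its entire budget on the planted pair after locating it. We therefore need inequalities that involve only $I_0$. The first reverses the divergence in (5). Its proof gives an entropic relative of the correlation inequality of Chakrabarti and Regev (2012).

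**Lemma 3.** *For any number of messages, $D(Q_0\|Q_\theta)\le3\theta^2I_0$.*

*Proof.* Fix a transcript. Let $\mu,\nu$ be the posterior laws of $U,V$ under independence, with means $a,b$. Then

$$
L:=\frac{dQ_\theta}{dQ_0}=\int K\,d(\mu\otimes\nu).
$$

Let $G,G'$ be $\theta$-correlated standard Gaussian vectors. Talagrand's (1996) inequality states that $W_2^2(\mu,\gamma)\le2D(\mu\|\gamma)$. Using optimal couplings with independent auxiliary randomness, generate $G+u\sim\mu$ from $G$ and $G'+v\sim\nu$ from $G'$. Then

$$
A:=\mathbb E|u|^2+\mathbb E|v|^2\le2D(\mu\|\gamma)+2D(\nu\|\gamma).
$$

By data processing, $I(G+u;G'+v)\le-\frac n2\log(1-\theta^2)$. The Gibbs variational inequality gives

$$
\log L\ge\mathbb E\log K(G+u,G'+v)-I(G+u;G'+v).
$$

Expand the first term, using $\mathbb E\langle u,G'\rangle=\theta\,\mathbb E\langle u,G\rangle$ and $\mathbb E\langle v,G\rangle=\theta\,\mathbb E\langle v,G'\rangle$. The terms involving $n$, $\langle u,G\rangle$ and $\langle v,G'\rangle$ cancel, leaving

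$$
\log L\ge\frac{2\theta\,\mathbb E\langle u,v\rangle-\theta^2A}{2(1-\theta^2)}.
$$

The maximal correlation of $G$ and $G'$ is $\theta$ (Gebelein's inequality). Hence $\mathbb E\langle u,v\rangle\ge\langle a,b\rangle-\theta A/2$, and

$$
\log L\ge\frac{\theta\langle a,b\rangle-2\theta^2\big(D(\mu\|\gamma)+D(\nu\|\gamma)\big)}{1-\theta^2}.
$$

Now average under $Q_0$. Conditional independence gives $\mathbb E\langle a,b\rangle=\mathbb E\langle U,V\rangle=0$, and the sum of the two divergences averages to $I_0$. Finally, $2/(1-\theta^2)\le3$. ∎

**Lemma 4.** *Suppose one party accepts or rejects after $r$ messages. Suppose it accepts with probability at least $3/4$ under correlation $\theta$, and at most $3/m$ under independence, where $m\ge1$. Then*

$$
\log^{(r)}m\le C\max\{1,\theta^2I_0\}.
$$

*Proof.* Put $a=\max\{1,\theta^2I_0\}$. We first compress the messages and then truncate them.

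*Compression.* We use the conditional strong functional representation lemma of Li and El Gamal (2018). For any $(U,M,T)$, it provides $Z$ independent of $(U,T)$ such that $M$ is a function of $(U,T,Z)$ and, in bits,

$$
H(M\mid T,Z)\le I(U;M\mid T)+\log_2\big(I(U;M\mid T)+1\big)+4.
$$

Apply it under independence to each message $M$, with the sender's input as $U$ and the preceding transcript as $T$. Make the variables $Z$ public, and encode each $M$ by a prefix code given $(T,Z)$. Under independence, each codeword has expected length at most $C_0a/\theta^2$.

The simulation reproduces the law of the original messages for almost every input. It is therefore exact under correlation $\theta$ too. The decision is then sampled from its conditional law given the messages and the deciding party's input.

*Truncation.* Set $x_0=16$ and

$$
m_t=\lceil C_0a\,\theta^{-2}e^{x_{t-1}}\rceil,\qquad
x_t=2^{t+3}\Big(2+\theta^2\sum_{i\le t}(m_i+1)\Big).
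$$

In round $t$, the sender first sends a flag saying whether its codeword exceeds $m_t$ bits. If it does, the protocol stops. Otherwise the sender transmits the codeword, padded to $m_t$ bits. Let $O_t$ be the event of stopping in round $t$. From now on, $Q_\theta$ and $Q_0$ refer to this truncated protocol.

Markov's inequality gives $Q_0(O_t)\le e^{-x_{t-1}}$. Every event $E$ satisfies

$$
Q_\theta(E)\log\frac1{Q_0(E)}\le D(Q_\theta\|Q_0)+\log2. \tag{6}
$$

By (5), for the transcript up to the $t$-th flag, the right side is at most $x_{t-1}/2^{t+2}$. Hence $Q_\theta(O_t)\le2^{-t-2}$. These bounds sum to at most $1/4$, so under correlation the protocol finishes and accepts with probability at least $1/2$.

Append the decision bit and apply (5) and (6) once more. This gives $\log(m/3)\le x_r$, and so $\log m\le2x_r$.

*Growth.* We have $C_0a\le x_1\le Ca$. For $t\ge2$, both $2^{t+3}$ and $C_0a$ are at most $x_{t-1}$. Thus

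$$
2x_t\le2\big(3x_{t-1}+x_{t-1}^2e^{x_{t-1}}\big)\le e^{2x_{t-1}}.
$$

Taking $r-1$ further logarithms of $\log m\le 2x_r$ yields $\log^{(r)}m\le2x_1\le Ca$. ∎

### B.2 Proof of Theorem 2

We bound $\theta^2N/p$ below by each of the three terms. For $S\subseteq[p]$, let $P_S$ plant the pairs $(j,j)$ with $j\in S$. Let $A_S$ be the event that the output consists of exactly these pairs. The events $A_S$ are disjoint, and $P_S(A_S)\ge3/4$ whenever $|S|\le s$.

**The term $\log2\bar s$.** Put $t=\min\{s,\lceil p/2\rceil\}$. Fix $S$ of size $t-1$, append the indicator of $A_S$ to the transcript, and condition on both parties' columns in $S$. Under $P_S$ the remaining columns are independent, so the budget $2N$ applies.

For each $j\notin S$, apply Lemma 3 to the two $j$-th columns, treating the other unfixed columns as private randomness. The fixed columns have the same law under $P_S$ and $P_{S\cup\{j\}}$. Writing $d$ for binary relative entropy, data processing and convexity give

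$$
\sum_{j\notin S}d\big(P_S(A_S)\,\big\|\,P_{S\cup\{j\}}(A_S)\big)\le6\theta^2N.
$$

For a set $S'$ of size $t$, the $t$ events $A_{S'\setminus\{j\}}$ are disjoint errors under $P_{S'}$. So the average of $P_{S\cup\{j\}}(A_S)$ over all $(S,j)$ is at most $1/(4t)$. Since $p-t+1\ge p/2$, joint convexity yields

$$
\frac{12\theta^2N}p\ge d\Big(\frac34\,\Big\|\,\frac1{4t}\Big)\ge\frac12\log2t\ge\frac14\log2\bar s. \tag{7}
$$

In particular, $\theta^2N/p\ge c$.

**The term $\log^{(r)}p$.** Work under $P_\emptyset$. By (4) and Markov's inequality, there is an index $j$ whose two columns have information $I_0\le3N/p$ with the transcript, and for which $P_\emptyset(A_{\{j\}})\le3/p$. Apply Lemma 4 with $m=p$, accepting on $A_{\{j\}}$. Together with (7), this gives $\log^{(r)}p\lesssim\theta^2N/p$.

**The term $\log(1+\tau^2q/p)$.** This step is in the spirit of asymmetric lower bounds for near neighbours (Andoni, Indyk and Pătraşcu, 2006).

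Assign to Alice's features disjoint groups of $B=\lfloor q/p\rfloor$ of Bob's features. Append a bit saying whether the output is empty. Under $P_\emptyset$, some column $j$ of Alice, together with its group, has information at most $I:=2N/p$ with the transcript.

Compare $P_\emptyset$ with the mixture that plants $(j,k)$ for a uniform $k$ in this group. The appended bit shows that the two transcript laws have total variation distance at least $1/2$.

Given the transcript, let $\mu$ and $\nu$ be the posteriors under $P_\emptyset$ of column $j$ and of its group. The likelihood ratio of the mixture is

$$
L=\int\frac1B\sum_{k=1}^Bh(y_k)\,d\nu(y),
\qquad h(v)=\int K(u,v)\,d\mu(u).
$$

The measure $h\gamma$ is the image of $\mu$ under the Ornstein–Uhlenbeck channel with correlation $\theta$. Gaussian entropy contraction gives $\int h\log h\,d\gamma\le\theta^2D(\mu\|\gamma)$. Hence, for $M>1$,

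$$
\int\min\{h,M\}\,d\gamma\ge1-\frac{\theta^2D(\mu\|\gamma)+1}{\log M}.
$$

Under $\gamma$, the variables $\min\{h(y_k),M\}$ are independent and lie in $[0,M]$. By Hoeffding's lemma and the Gibbs variational inequality, passing from $\gamma$ to $\nu$ lowers the mean of their average by at most $M\sqrt{D(\nu\|\gamma)/(2B)}$. Averaging over transcripts,

$$
\frac12\le\mathbb E_\emptyset(1-L)_+\le\frac{\theta^2I+1}{\log M}+M\sqrt{\frac I{2B}}.
$$

Choose $\log M=4(\theta^2I+1)$. Then $\theta^2B\le8\theta^2I\,e^{8\theta^2I+8}$. Since $B\ge q/(2p)$, and $\theta^2I\ge c$ by (7), we obtain $\log(1+\tau^2q/p)\lesssim\theta^2N/p$.

Adding the three bounds and using $\theta\le2\tau$ proves the theorem. ∎
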